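# The Query Complexity of Exact Learning for Graphs with Bounded Clustering Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Afshar, Goodrich and Ozel showed that a connected unweighted graph can be learned from $O(d_{\max}^2 n\log n)$ expected distance queries, where the *cluster degree* $d_{\max}$ is the largest number of neighbors of a cell in a random incremental Voronoi clustering. We determine how far any algorithm can improve the dependence on $n$. For every fixed $d\ge 68$, learning the graphs whose cluster degree is at most $d$ with probability at least $1/2$ has randomized query complexity $\Theta(n\log\log n)$. The lower bound holds for trees of maximum degree 4. If larger vertex degrees are allowed, it is $\Omega(d^2n\log\log n)$ for $68\le d\le(\log n)^{1-\alpha}$ and fixed $\alpha>0$. The upper bound comes from a Las Vegas algorithm that, given $d$, makes $d^{O(1)}n\log\log n$ expected queries. We also prove that every bounded-degree graph of diameter at most $n^{1-\alpha}$ has median cluster degree $\Omega(\sqrt{\log n/\log\log n})$, and that $O(\sqrt{\log n})$ is attained for some $\alpha>0$.

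**Keywords and phrases** Exact Learning, Graph Reconstruction, Lower Bounds, Graph Voronoi Diagrams

## 1 Introduction

In graph reconstruction, an algorithm receives the vertices of a hidden connected, undirected and unweighted graph. It must find the edges by asking an oracle for distances between pairs of vertices, and its cost is the number of queries.

Motivated by road networks, Afshar, Goodrich and Ozel [1] proposed inserting random centers one at a time while maintaining overlapping Voronoi cells. They bounded the expected cost by $O(d_{\max}^2n\log n)$, where $d_{\max}$ is the largest number of neighbors that any cell ever has. They left the analysis of $d_{\max}$ open. Their experiments suggest that it is $O(\log n)$ on road networks.

For constant $d_{\max}$, their bound looks optimal, since even bounded-degree trees require $\Omega(n\log n)$ queries [2]. We show that it is not. The factor $\log n$ can be lowered to $\log\log n$, and no further.

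### 1.1 Related Prior Results

Kannan, Mathieu and Zhou [9] used Voronoi cells to reconstruct bounded-degree graphs with $\tilde O(n^{3/2})$ queries. Buraczewski and Gawrychowski [5] improved this to $n^{4/3+o(1)}$. Eppstein, Goodrich and Liu [6] showed that $O(nB)$ queries suffice if all breadth-first layers have at most $B$ vertices.

Bastide and Groenland [2] proved a tight $\Omega(\Delta n\log_\Delta n)$ bound for trees of maximum degree $\Delta$. Their hard trees have logarithmic diameter, so Theorem 12 below shows that their cluster degree is unbounded. We know of no earlier superlinear lower bound, and no $o(n\log n)$ upper bound, for bounded cluster degree.

For random Euclidean points, Bern, Eppstein and Yao [4] showed that the expected maximum Delaunay degree is $\Theta(\log n/\log\log n)$. Finding an analogue for graphs is proposed in [1, Section 6.1].

### 1.2 Our Contributions

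Our lower bound (Theorem 10) uses trees that branch at many well-separated scales. Random centers rarely reveal many of these scales around one cell, but a learner must pay at every scale. For constant $d\ge68$, there is room for $\Omega(\log\log n)$ scales. The trees are variants of the Vicsek fractal [11], and the counting argument adapts the equality tests of Bastide and Groenland [2].

Our upper bound (Theorem 8) rests on a structural result: when the cluster degree is bounded, almost all vertices lie in breadth-first layers of polylogarithmic size. Most of these layers split into pieces of bounded doubling dimension, which we learn with an algorithm of Har-Peled and Mendel [7]. A variant of the algorithm of [1] then finds the remaining edges. The same structural result bounds the cluster degree from below in every graph of diameter at most $n^{1-\alpha}$ (Theorem 12).

Section 2 contains definitions. Sections 3 and 4 present and analyze the algorithm, Section 5 proves the lower bound, and Section 6 compares the two.

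## 2 Preliminaries

Let $G=(V,E)$ be connected, with $n$ vertices, distance $\delta$ and closed balls $B(v,r)$. We assume that $d\ge2$ and that $n$ exceeds a suitable absolute constant. We write $A+x$ for $A\cup\{x\}$ and set $\delta(v,\emptyset)=\infty$.

The clustering of [1] takes a uniformly random order $a_1,\dots,a_n$ of $V$. Let $A_i=\{a_1,\dots,a_i\}$. Step $i$ creates the cell $\{v:\delta(v,a_i)\le\delta(v,A_{i-1})+1\}$ and removes from all older cells each $v$ with $\delta(v,a_i)<\delta(v,A_{i-1})$. Two cells are *neighbors* if they intersect. Let $D$ be the largest number of neighbors of a cell over all $n$ steps. The class $\mathcal G_d$ consists of the connected graphs with $\Pr[D\le d]\ge1/2$.

In [1], the process stops once all cells have size at most a constant $g$, so $d_{\max}\le D$. At that point, each edge lies in a cell and each vertex lies in at most $d_{\max}+1$ cells. Hence the maximum degree satisfies $\Delta\le g(d_{\max}+1)$. Moreover, every vertex is within distance $g-1$ of a center, so later neighbors have centers within distance $2g$. Therefore
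$$D\le\max\{d_{\max},(\Delta+1)^{2g}\}.\tag{1}$$
For fixed $g$, our query bounds thus hold with either parameter.

For $a\in A\subseteq V$, define the *region* and the *padded region* of $a$ by
$$V_A(a)=\{v:\delta(v,a)=\delta(v,A)\},\qquad V_A^+(a)=\{v:\delta(v,a)\le\delta(v,A)+1\}.$$
Both contain every shortest path from one of their members to $a$. Every edge lies in a padded region. The *Delaunay graph* $\mathrm{Del}(A)$ joins two centers if their regions intersect or are joined by an edge. We measure distances in $\mathrm{Del}(A)$ in *hops*. Let $N_A(x)$ be the set of members of $A$ that are equal or adjacent to $x$ in $\mathrm{Del}(A+x)$.

▶ **Lemma 1.**

- *(a) After step $i$, the cell of $a$ contains $V_{A_i}(a)$ and is contained in $V^+_{A_i}(a)$. The maximum degree of $\mathrm{Del}(A_i)$ is at most $D$.*
- *(b) Two adjacent centers remain adjacent when other centers are deleted.*
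- *(c) The set $N_A(x)$ is connected in $\mathrm{Del}(A)$ and contains every $a$ for which $V_A(a)$ meets $V_{A+x}(x)$. In particular, a center is adjacent to each of its nearest other centers.*
- *(d) If $v\in V_A^+(a)$, then $a$ is equal or adjacent to a nearest center of $v$.*

**Proof.** (a) The inclusions follow from the update rule. Suppose that $u\in V_{A_i}(a)$, $v\in V_{A_i}(b)$ and $\delta(u,v)\le1$. If $u$ and $v$ have different distances to $A_i$, the farther one lies in both regions. Otherwise, say $b$ was inserted after $a$. Then $u$ joined the cell of $b$ and was never removed. In both cases the cells intersect.

(b) Deleting centers can only enlarge the remaining regions.

(c) This is immediate for $x\in A$. Otherwise, let $N'$ consist of the centers whose old regions meet $V_{A+x}(x)$. Since this region is connected, $N'$ is connected in $\mathrm{Del}(A)$. For $a\in N'$, the connected set $V_A(a)$ is covered by the new regions of $a$ and $x$ and meets both. Thus $N'\subseteq N_A(x)$. The region of any other member of $N_A(x)$ comes within distance 1 of $V_{A+x}(x)$, so that member is adjacent to a member of $N'$.

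(d) If $v\notin V_A(a)$, let $u$ be the last vertex outside $V_A(a)$ on a shortest path from $v$ to $a$. A nearest center $c$ of $u$ is adjacent to $a$, and $\delta(v,c)\le\delta(v,a)-1\le\delta(v,A)$. ◀

Since $\mathrm{Del}(V)=G$, every graph in $\mathcal G_d$ has maximum degree at most $d$.

We use the following known results.

- **Turán's bound.** A digraph on $m$ vertices with all out-degrees below $N$ has an independent set of size at least $m/(2N-1)$.
- **Correlation inequalities.** Suppose that elements are chosen independently. Conditioning on a decreasing event cannot raise the probability of an increasing event (Harris [8]). The probability that two increasing events are witnessed by disjoint sets of chosen elements is at most the product of their probabilities (the BK inequality [3]).
- **Well-separated pairs** [7, Sections 3, 5 and 9]. Suppose that every ball in an $m$-point metric can be covered by $\lambda$ balls of half the radius. A Las Vegas algorithm, which need not know this *doubling constant* $\lambda$, computes $\lambda^{O(1)}m$ pairs of sets in expected time $\lambda^{O(1)}m\log m$. Any two distinct points lie on opposite sides of some pair. In each pair, both diameters are at most half the distance between the sets.

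In a graph metric, two points at distance 1 must form a pair of singletons. The last result therefore finds all edges inside a set $S\subseteq V$ by queries within $S$. We call this procedure LOCAL-EDGES$(S)$.

## 3 Algorithm

Fix a vertex $q$, and let $h(v)=\delta(q,v)$. The *layers* are the sets $\Lambda_t=\{v:h(v)=t\}$. Put
$$L=80(d+1)\ln n,\qquad M=(d+1)^d,\qquad \epsilon=\frac1{6(d+2)}.$$
For $k>1$, let $J(k)$ be the least integer $J\ge0$ with $k^{(1+\epsilon)^J}\ge n$, and let $W(k)=4k(4M^3)^{J(k)}$. The algorithm uses
$$w=W(L^{10/\epsilon}),\qquad r^*=n/w^{4d+12}.$$
Note that $w\ge L^3$ and $\log w=O(d^2\log d\,\log\log n)$. A *slab* is a set $\Lambda_t\cup\Lambda_{t+1}$. It is *light* if both of its layers have at most $w$ vertices, and *heavy* otherwise.

**Algorithm 1** LEARN$(V,d)$. All answers are stored, so no query is repeated.

1. If $r^*<w$, set $H=\emptyset$ and $X=V$, and go to line 6.
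2. Query $q$ against every vertex to find the layers.
3. Repeat INSERT$(\emptyset,V,\lceil16(n/r^*)\ln n\rceil)$ until it finishes with every vertex within distance $r^*/8$ of a center and in at most $(d+1)^2$ padded regions.
4. Run LOCAL-EDGES on each intersection of a light slab with a padded region. Let $H$ be the set of edges found.
5. Let $X$ be the union of the heavy slabs.
6. Repeat INSERT$(H,X,n)$ until it finishes. Return all pairs that it found to be at distance 1.

The procedure INSERT receives a set $H\subseteq E$ and a set $X$ containing both endpoints of every edge in $E\setminus H$. It is the frontier search of [1], applied to the padded regions of [9] and modified to query only vertices of $X$. For each center, it stores the padded region and the distances to its members. When $A=\emptyset$, we regard $V$ as the only padded region.

**Algorithm 2** INSERT$(H,X,k)$. Abort after more than $4(d+1)^5|X|(1+\ln k)$ queries.

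1. Choose a random order $a_1,\dots,a_n$ and set $A=\emptyset$.
2. For $a=a_1,\dots,a_k$:
   1. Set $e(a)=0$ and $e(v)=\infty$ for $v\ne a$.
   2. Apply these rules until nothing changes:
      - For $uv\in H$, set $e(v)\leftarrow\min\{e(v),e(u)+1\}$.
      - If a padded region of $A$ contains a vertex $v$ with finite $e(v)\le\delta(v,A)+1$, *open* it: query $a$ against each of its vertices $x\in X$ and set $e(x)=\delta(a,x)$.
   3. Store $\{v:e(v)\le\delta(v,A)+1\}$ and its values of $e$ as the padded region of $a$.
   4. Add $a$ to $A$ and shrink the other padded regions using the stored distances.

## 4 Correctness and Analysis

Throughout this section, $G\in\mathcal G_d$.

### 4.1 Inserting Centers

▶ **Lemma 2.** INSERT *computes the padded regions and their distances correctly. With probability at least $1/4$, it finishes and all of its Delaunay graphs have maximum degree at most $d$.*

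**Proof.** We always have $e(v)\ge\delta(a,v)$. Consider a shortest path from $a$ within its new padded region. Each edge of this path either belongs to $H$, or has both ends in $X$ and in a common old padded region. By induction along the path, $e$ becomes exact on it. This proves correctness.

Suppose that step $i$ opens the padded region of $c$ because of a vertex $v$. The function $f(u)=\delta(a_i,u)-\delta(u,A_{i-1})$ satisfies $f(v)\le1\le f(c)$ and changes by at most 2 along an edge. Some vertex on a shortest path from $v$ to $c$ therefore has $f\in\{0,1\}$. It belongs to the new padded regions of both $a_i$ and $c$. Nearest centers of the same vertex are pairwise adjacent, so Lemma 1(d) puts $a_i$ and $c$ within three hops in $\mathrm{Del}(A_i)$.

A queried vertex $x$ either stays in the padded region of $c$ or has $a_i$ as a nearest center. Hence $a_i$ is within five hops of every nearest center of $x$.

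We now use backwards analysis [10], as in [1]. Given the set $A_i$, its last member is uniform. If $\mathrm{Del}(A_i)$ has maximum degree at most $d$, step $i$ therefore makes at most $(d+1)^5|X|/i$ expected queries. By Markov's inequality, such steps together exceed the budget with probability at most $1/4$. With probability at least $1/2$, all steps are of this kind. ◀

### 4.2 From Random Centers to Chosen Centers

Membership in $\mathcal G_d$ constrains only random sets of centers. We next extend the constraint to sets that we may choose.

A *$p$-sample* contains each vertex independently with probability $p$. It is distributed as $A_i$ for an independent binomial index $i$. Its Delaunay graph therefore has a degree above $d$ with probability at most $1/2$.

Given $R\subseteq V$, call $F$ *critical* if $|F|\le d+2$ and $\mathrm{Del}(R\cup F)$ has a degree above $d$. Call $U$ *tame for $R$* if it contains no critical set. By Lemma 1(b), $\mathrm{Del}(R\cup F)$ then has maximum degree at most $d$ for every $F\subseteq U$.

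Let $O_R(v)=\{u:\delta(v,u)<\delta(v,R)\}$. For $L/n\le p\le1$, we say that $R$ is *$p$-good* if:

- (G1) $1\le|R|\le2pn$;
- (G2) $|O_R(v)|\le(2\ln n)/p$ for every $v$;
- (G3) a $(p/L)$-sample contains a critical set with probability at most $3/4$.

▶ **Lemma 3.** *A $p$-sample is $p$-good with probability at least $1/4$.*

**Proof.** By Chernoff's bound and a union bound, (G1) or (G2) fails with probability $O(1/n)$. Suppose that $R$ satisfies both but violates (G3). Take a $(p/L)$-sample $S$, and condition on $F$ being the first critical set, in a fixed order, that $S$ contains.

A degree above $d$ in $\mathrm{Del}(R\cup F)$ is witnessed by at most $2(d+1)$ vertices $v$, two for each adjacency. These adjacencies survive in $\mathrm{Del}(R\cup S)$ if $S$ avoids the corresponding sets $O_{R\cup F}(v)$. Their union is disjoint from $F$ and has at most $L/(20p)$ vertices. Outside $F$, we have conditioned on a decreasing event. By Harris's inequality, $S$ meets the union with probability at most $1/20$.

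For random $R$, the set $R\cup S$ is itself a sample. The probability of drawing an $R$ as above is thus at most $\frac12/(\frac34\cdot\frac{19}{20})<0.71$. ◀

▶ **Lemma 4.** *Let $R$ be $p$-good.*

- *(a) Every region of $R$ has at most $L^2/p$ vertices.*
- *(b) If $T$ is a sample of rate at most $\sigma p$, where $\sigma\ge1$, then there is a set $Z\subseteq T$ such that $T\setminus Z$ is tame for $R$ and $\mathbb E|Z|\le3(d+2)(\sigma L)^{d+2}$.*

**Proof.** (a) Suppose that $V_R(c)$ is larger. With probability at least $0.9$, a $(p/L)$-sample contains at least $d+1$ vertices of $V_R(c)\setminus\{c\}$. Choose a set $F$ of $d+1$ of them uniformly. By (G2), the probability that $y'\in O_R(y)$ for some distinct $y,y'\in F$ is at most $d(d+1)\cdot2\ln n/(L^2-2)<0.01$. Otherwise, $c$ is a nearest other center of every $y\in F$ in $R\cup F$, and $F$ is critical. This contradicts (G3).

(b) Let $\nu(T)$ be the maximum number of disjoint critical subsets of $T$, and let $Z$ be the union of such a family. The empty set is not critical by (G3), so $T\setminus Z$ is tame.

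Keep each member of $T$ independently with probability $1/(\sigma L)$, obtaining a sample $S$ of rate at most $p/L$. By (G3) and the BK inequality, $\Pr[\nu(S)\ge i]\le(3/4)^i$. Thus $3\ge\mathbb E\,\nu(S)\ge(\sigma L)^{-(d+2)}\,\mathbb E\,\nu(T)$. ◀

### 4.3 Most Vertices Lie in Small Layers

The next lemma limits how many finer regions can cross one layer inside a coarser region.

▶ **Lemma 5.** *Let $U$ be tame for $R$, let $c\in R$, and let $t$ be an integer. Suppose that $v_i,z_i\in U$ for $1\le i\le m$, that the $z_i$ are distinct, and that for each $i$:*

1. *$c$ is a nearest member of $R$ to $v_i$;*
2. *$z_i$ is a nearest member of $A'=R\cup\{z_1,\dots,z_m\}$ to $v_i$;*
3. *$t$ lies between $h(v_i)$ and $h(z_i)$, with equality allowed.*

*Then $m\le4M^3$.*

**Proof.** Suppose that $R\subseteq A\subseteq R\cup U$ and $x\in U$. By Lemma 1(c), $N_A(x)$ is a connected set of at most $d+1$ centers. Its members are therefore within $d$ hops of each other in $\mathrm{Del}(A)$. At most $M$ centers lie within $d$ hops of a given center. We use these facts three times.

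Draw an arc $i\to l$, for $l\neq i$, if $\delta(v_i,v_l)\le\delta(v_i,z_i)$. In that case $z_i,z_l\in N_{A'}(v_l)$, so all out-degrees are below $M$. Take an independent set $I$ with $|I|\ge m/(2M)$. The pairs $\{v_i,z_i\}$ for $i\in I$ are disjoint. Write each as $\{x_i,y_i\}$ with $h(x_i)\le t\le h(y_i)$, and set $A=R\cup\{y_i:i\in I\}$. Either $v_i=z_i$, or $z_i$ is a nearest other center of $v_i$ in $A+x_i$. In both cases, $y_i\in N_A(x_i)$.

Define the *anchors* to be one fixed nearest member of $A$ to $q$, together with the centers within $d$ hops of $c$ in $\mathrm{Del}(R)$. There are at most $M+1$ anchors. We claim that each $N_A(x_i)$ contains one.

This is clear if $q\in V_{A+x_i}(x_i)$. Otherwise, let $u$ be the first vertex outside that region on a shortest path from $x_i$ to $q$. For every $l\in I$,
$$\delta(u,y_l)\ge h(y_l)-h(u)\ge h(x_i)-h(u)=\delta(u,x_i).$$
So a nearest center $c_i$ of $u$ lies in $R$. It belongs to $N_A(x_i)$, and by Lemma 1(b) to $N_R(x_i)$. Also $c\in N_R(x_i)$, because $v_i\in V_R(c)\cap V_{R+x_i}(x_i)$. Hence $c_i$ is an anchor.

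Every $y_i$ is thus within $d$ hops of an anchor in $\mathrm{Del}(A)$. This gives $|I|\le(M+1)M$. ◀

▶ **Theorem 6.** *Let $G\in\mathcal G_d$ and $k\ge L^{10/\epsilon}$. For every root $q$, all but at most $n/L^2$ vertices lie in layers of size at most $W(k)$.*

**Proof.** We may assume that $k<n$. Put $k_0=k$, $s_j=k_j^\epsilon$, $k_{j+1}=\min\{n,k_js_j\}$ and $p_j=k_j/n$. Then $s_j\ge L^{10}$, and $k_J=n$ for $J=J(k)\le L$.

Choose independent $p_j$-samples $R_j$ for $0\le j\le J$, each conditioned on being good. By Lemma 3, each conditioning multiplies a nonnegative expectation by at most 4. Let $c_j(v)$ be the nearest member of $R_j$ to $v$, with ties broken by a fixed order. Note that $c_J(v)=v$.

For $j<J$, let $T_j$ be an independent sample of rate $\min\{1,p_js_j^2\}$. Lemma 4(b) gives a set $Z_j$ such that $U_j=(T_j\cup R_{j+1})\setminus Z_j$ is tame for $R_j$ and
$$\mathbb E|Z_j|\le12(d+2)(2s_j^2L)^{d+2}\le s_j^{3(d+2)}=\sqrt{k_j}.$$
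For each $j<J$, we mark three sets of vertices.

First, mark $v$ if $\delta(v,R_j)<\delta(v,R_{j+1})$. This is impossible if $p_{j+1}=1$. Otherwise, scanning the vertices by distance from $v$ shows that its unconditioned probability is at most $p_j/p_{j+1}$. We thus mark at most $16n/s_j$ vertices in expectation. Group all other vertices into *atoms* by the pair $(c_j(v),c_{j+1}(v))$, and sort each atom by $h$, with ties broken by a fixed order.

Second, mark every atom $(c,z)$ with $z\in Z_j$. By Lemma 4(a), this marks at most $\sqrt{k_j}\,L^2/p_{j+1}\le L^2n/s_j$ vertices in expectation. Each remaining atom $(c,z)$ has $c\in N_{R_j}(z)$, so at most $2(d+1)k_js_j$ atoms remain.

Third, in each remaining atom, mark the vertices before its first member of $U_j$ and after its last. If it has no such member, mark the whole atom. When $T_j$ has rate 1, this marks only members of $Z_j$. Otherwise, with probability at least $1-1/n$, no atom has more than $\tau=2\ln n/(p_js_j^2)$ consecutive vertices outside $T_j$. We then mark at most $(4(d+1)k_js_j+|Z_j|)(\tau+1)$ vertices. In either case, the expected number is at most $Ln/s_j$.

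The expected total over all $j$ is at most $3Jn/L^8\le n/(2L^2)$. Fix an outcome with no more marks than this.

Now fix a layer $\Lambda_t$, an index $j$ and a center $c\in R_j$. If an atom $(c,z)$ contains an unmarked vertex of $\Lambda_t$, it contains a member of $U_j$ with $h\le t$ and one with $h\ge t$. One of these, paired with $z$, satisfies the hypotheses of Lemma 5. So at most $4M^3$ values of $z$ occur.

By induction on $j$, each layer has at most $2k(4M^3)^J=W(k)/2$ unmarked vertices. In a layer larger than $W(k)$, at least half of the vertices are marked. Such layers contain at most $n/L^2$ vertices in total. ◀

### 4.4 Most Layers Are Locally Doubling

Let $\lambda=(d+1)^{128}$. Call $v$ *regular* if, for every power of two $r$ with $1\le r\le r^*$, each subset of $B(v,r)$ with pairwise distances at least $r/4$ has at most $\lambda$ members.

▶ **Lemma 7.** *At most $n/w^2$ layers contain an irregular vertex.*

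**Proof.** For $r\le128$, the condition follows from $\Delta\le d$. Fix $256\le r\le r^*$ and put $\mu=r/100$. Take a $1/(rw^3)$-good set $R$ and a sample $T$ of rate $\min\{1,200\ln n/r\}$. With probability at least $1-1/n$, every vertex is within distance $\mu$ of $T$.

Lemma 4(b) applies with $\sigma L\le w^4$. We can therefore fix such a $T$, with $T\setminus Z$ tame for $R$ and $|Z|\le w^{4d+9}\le n/(rw^3)$. Since $|R\cup Z|\le3n/(rw^3)$, the vertices within distance $4r$ of $R\cup Z$ lie in at most $27n/w^3$ layers. Summed over all $r$, this is at most $n/w^2$.

It remains to check the condition at scale $r$ when $\delta(v,R\cup Z)>4r$. Take a subset of $B(v,r)$ with pairwise distances at least $r/4$, and move each member to its nearest point of $T$. The resulting set $Y_0$ has the same size and has pairwise distances at least $23\mu$.

We claim the following. If a nonempty set $Y\subseteq Y_0$ lies in $B(a,t)$, where $a\in T$ and $t\le2r$, then some ball of radius $t/2+2\mu$ centered in $T$ contains at least $|Y|/(2d)$ points of $Y$.

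Let $N$ be the largest number of points of $Y$ in a ball of radius $t/2+2$. For $y\in Y\setminus\{a\}$, take a shortest path from $a$ to $y$. Let $m_y$ be its vertex at distance $\lfloor\delta(a,y)/2\rfloor$ from $a$, and let $m'_y$ be the next vertex. Draw an arc $y\to y'$, for $y'\ne y$, if $\delta(m_y,y')\le t/2+2$. All out-degrees are below $N$, so $Y\setminus\{a\}$ has an independent set $I$ of size at least $(|Y|-1)/(2N-1)$.

Consider the centers $R\cup I\cup\{a\}$. For $y\in I$, all centers other than $a$ and $y$ are farther than $t/2+2$ from $m_y$. Hence $m_y$ is in the region of $a$ and $m'_y$ is in the region of $y$, so $a$ and $y$ are adjacent. Since $I+a\subseteq T\setminus Z$, we get $|I|\le d$ and $|Y|\le2dN$. Moving the center of the ball to $T$ proves the claim.

Apply the claim four times, starting with $t=r+2\mu$. The final radius is at most $r/16+4\mu<11\mu$, so the final ball contains only one point of $Y_0$. Thus $|Y_0|\le(2d)^4\le\lambda$. ◀

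### 4.5 Query Complexity

▶ **Theorem 8.** *For every $G\in\mathcal G_d$,* LEARN$(V,d)$ *returns $E$ and makes $d^{O(1)}n\log\log n$ queries in expectation.*

**Proof.** Every edge lies in a slab and in a padded region. It is therefore in $H$ or has both ends in $X$, as INSERT requires. When a center is inserted in line 6, its padded region contains all of its neighbors in $G$. So the output is $E$.

If $r^*<w$, then $\log n<(4d+13)\log w$, and Lemma 2 gives the bound. Assume that $r^*\ge w$.

Every ball of radius $r^*/8$ has at least $r^*/8$ vertices. The centers of line 3 hit all of these balls with probability at least $1-1/n$. By Lemmas 2 and 1(d), each attempt succeeds with probability at least $1/5$. Line 3 thus costs $d^{O(1)}n\log w$ expected queries.

In line 4, at most $2n/w^2$ light slabs contain an irregular vertex. Each has at most $2w^2$ pairs of vertices, so together they cost $O(n)$ queries.

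Every other set passed to LOCAL-EDGES consists of regular vertices and has diameter at most $r^*/2$. Its doubling constant is at most $\lambda$: for a ball of radius $t\in[1,r^*/2]$, take a power of two $r\in[t,2t)$ and a maximal subset with pairwise distances at least $r/4$. These sets have at most $2w$ vertices each and total size at most $2(d+1)^2n$. They cost $d^{O(1)}n\log w$ expected queries.

Finally, a layer larger than $w$ has at most two neighboring layers of size at most $w$. Theorem 6 therefore gives $|X|\le3n/L^2$, and line 6 costs $d^{O(1)}n$ expected queries. ◀

## 5 Lower Bound

### 5.1 The Trees

Fix integers $b,d,n$ with $2\le b\le n^{1/460}$ and $d\ge34b$. Put
$$s=\left\lfloor\frac{d-1}{11b}\right\rfloor\ge3,\qquad\eta=\frac{14}{bs^2}<1.$$
We define trees $\Gamma_j$ with $K_j$ edges, starting from a single edge $\Gamma_0$. To obtain $\Gamma_j$, replace every edge of $\Gamma_{j-1}$ by a path of $m_j=\lceil b^{20}K_{j-1}^\eta\rceil$ edges. Then attach $b$ pendant edges to each vertex of this path at distance at least 2 from both ends. These vertices are the *junctions of level $j$*. Since $K_j=(m_j+b(m_j-3))K_{j-1}$, at least half of the edges of $\Gamma_j$ are new pendant edges, and
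$$b^{20}K_{j-1}^{1+\eta}\le K_j\le b^{23}K_{j-1}^{1+\eta}.\tag{2}$$
In particular, $K_{j+1}\le K_j^4$ for $j\ge1$.

In this section, $J\ge1$ is the largest index with $K_J\le n^{1/20}$. Then $K_J>n^{1/80}$. From (2) we get $\ln K_j\le23\ln b\cdot((1+\eta)^j-1)/\eta$. As $\eta=\Theta(b/d^2)$, it follows that
$$J=\Omega\!\left(\frac{d^2}{b}\log\Big(1+\frac{b\log n}{d^2\log b}\Big)\right).\tag{3}$$

The tree $G$ is obtained from $\Gamma_J$ by replacing each edge with a path of $\ell=\lfloor(n-1)/K_J\rfloor$ edges. It has $n'\in[n/2,n]$ vertices and maximum degree $b+2$.

Each edge of $\Gamma_j$ grows into a subtree of $G$, called a *block of level $j$*. The two ends of the edge are now at distance $\ell_j=\ell\,m_{j+1}\cdots m_J$. By downward induction on $j$, every vertex of the block is within distance $\ell_j$ of both ends. The block has between $n'/K_j$ and $2n'/K_j$ vertices. Of the $b+2$ branches of $G$ at a junction of level $j$, there are $b$ that are *pendant blocks* of level $j$.

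### 5.2 Maximum Cell Degree

▶ **Lemma 9.** *The tree $G$ satisfies $\mathbb E[D]\le d$ and belongs to $\mathcal G_d$.*

**Proof.** Let $t_0=1$, let $t_j=\lceil10K_j\ln K_j\rceil$ for $1\le j\le J$, and let $t_{J+1}=\lceil n^{1/10}\rceil$. For $1\le j\le J$, we have $t_j\le K_j^2$ and $t_{j+1}\le K_j^8$. *Phase $j$*, for $0\le j\le J$, consists of steps $t_j$ through $t_{j+1}$. The remaining steps are *late*.

**Bad events.** A degree at step $i$ is less than $i$. We therefore charge each bad event its probability times the last step for which we need to exclude it.

(B1) Among the first $t_{J+1}$ centers, there are $a$ and $y\ne y'$ with $|\delta(a,y)-\delta(a,y')|\le1$, where $a=y$ is allowed. At most $2K_J$ vertices have any given distance from $a$. The charge is at most $t_{J+1}^4\cdot6K_J/(n'-2)=o(1)$.

(B2) For some $1\le j\le J$, a block of level $j$ has no center when phase $j$ begins. For a given $j$, this has probability at most $K_j^{-9}$ and charge at most $1/K_j$.

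(B3) For some $j\le J-s$, a center has $f=bs$ other centers within distance $4\ell_{j+s}$ when phase $j$ ends. A ball of this radius meets at most $2(b+2)^5\le b^{11}$ blocks of level $j+s$. It therefore contains at most a fraction $\beta=b^{12}/K_{j+s}$ of the vertices. Write $K=K_{j+1}$ and $t=t_{j+1}$. We have
$$t\le11fK^{1+1/f},\qquad K_{j+s}\ge K(b^{20}K^\eta)^{s-1},\qquad\eta(s-1)\ge7/f.$$
Thus $t\beta\le K^{-6/f}$. For a given $j$, the probability is at most $t(t\beta)^f\le tK^{-6}$, and the charge is at most $K^{-2}$.

(B4) After step $t_{J+1}$, some path on $\lfloor\ell/10\rfloor$ vertices contains no center. The charge is at most $n^3\exp(-\Omega(n^{1/20}))$.

Since $K_j\ge2^{20j}$, the charges sum to less than $1/2$. As $11bs\le d-1$, it suffices to bound all degrees by $11bs$ at any step for which the relevant bad events do not occur.

Let $A$ be the current set of centers, and suppose that the cells of $a$ and $y$ intersect. Their padded regions then share a vertex $v$ on the path from $a$ to $y$. We call $v$ a *witness* for $y$. It satisfies
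$$\max\{\delta(v,a),\delta(v,y)\}\le\delta(v,A)+1.\tag{4}$$

**Late steps.** By (4), any center in the interior of this path is at distance 1 from $a$ or $y$, so there are at most two. As (B4) does not occur, $\delta(a,y)<\ell/2$. The vertices this close to $a$ include at most one junction, so they are covered by $b+2$ paths starting at $a$. Each such path holds at most three neighbors, and the degree is at most $3(b+2)$.

**Phase $j$.** Every vertex is within distance $2\ell_j$ of a center, so all neighbors of $a$ are within distance $4\ell_j+2$. If $j+s\le J$, discard the neighbors within distance $4\ell_{j+s}$, of which there are fewer than $bs$. Let $Y$ be the set of remaining neighbors.

Take distinct $y,y'\in Y$. As (B1) does not occur, we may assume that $\delta(a,y')\ge\delta(a,y)+2$. Let $x$ be the last common vertex of their paths from $a$. The witness for $y'$ lies strictly beyond $x$, since otherwise it would be at least 2 closer to $y$ than to $y'$. Applying (4) to this witness gives
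$$\delta(a,x)\le\delta(x,y)+1\le\delta(x,y')+1.\tag{5}$$
In particular, $x\ne y$, since $\delta(a,y)\ge2$.

Hence $Y$ is the set of leaves of the subtree spanned by $Y+a$, rooted at $a$. Call a vertex with at least two children in this subtree a *fork*. By (5), $\delta(a,x)\le\delta(x,y)+1$ for every fork $x$ and every leaf $y$ below it.

Let $x$ be a fork other than the topmost one. It is a junction, say of level $l$, and at least three of its branches meet the subtree. One of its pendant blocks therefore contains either $a$ or a leaf below $x$. In both cases, $\delta(a,x)\le\ell_l+1$. We count such forks by level.

- **No fork has $l\ge j+s$.** A leaf in a pendant block at $x$ would be within distance $2\ell_l+1$ of $a$, and would have been discarded. If $a$ lies in such a block, then so does a leaf, because $x$ is not the topmost fork.
- **At most three forks have any given level $l$.** Junctions of level $l$ are spaced $\ell_l$ apart along each replacement path, and are at least $4\ell_l$ apart on different paths.
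- **At most one fork has $l<j$.** By (5), every fork is within distance $3\ell_j$ of $a$. Vertices of $\Gamma_{j-1}$ are more than $6\ell_j$ apart.

There are thus at most $3s+2$ forks. So $|Y|\le1+(b+1)(3s+2)\le10bs$, and the degree is at most $11bs$. ◀

### 5.3 Counting Queries

▶ **Theorem 10.** *For all sufficiently large $n$ and all integers $b,d$ with $2\le b\le n^{1/460}$ and $d\ge34b$, there is a tree $G\in\mathcal G_d$ with at most $n$ vertices, maximum degree $b+2$ and $\mathbb E[D]\le d$ that has the following property. Any algorithm that reconstructs every labeling of $G$ with probability at least $2/3$ makes*
$$\Omega\!\left(d^2n\log\Big(1+\frac{b\log n}{d^2\log b}\Big)\right)$$
*expected queries on some labeling.*

**Proof.** Use the tree above, rooted at an end of $\Gamma_0$. Identify each non-root vertex with the edge to its parent. This edge lies in one block of each level.

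For each $j\ge1$, the *address* of the vertex records whether its block of level $j$ comes from a path edge or a pendant edge, and the position of that edge along the replacement path. For a pendant edge, it also records an *index* in $\{1,\dots,b\}$. The last entry is the position on the final path of length $\ell$. All positions are counted away from the root.

The *type* of a vertex is its address with the values of the indices erased. A type with $i$ indices has $b^i$ vertices. The total number of indices over all vertices is $P\ge J(n'-1)/2$.

Tell the algorithm the root and the type of every label. Within each type, assign the labels to vertices by a uniformly random bijection. Since $m!\ge\max\{m^{m/2},(m/\mathrm e)^m\}$, there are at least $\gamma^P$ equally likely labelings, where $\gamma=\max\{\sqrt2,b/\mathrm e\}$. An automorphism of $G$ is determined by its action on the leaves. Hence at most $(K_J+1)!=2^{o(n)}$ labelings give the same edge set.

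Permuting the pendant blocks at a junction is an automorphism that preserves types. The distance between two vertices is therefore determined by their types and the first level at which their addresses differ. To answer a query, go through the levels in order for as long as the types agree, test the corresponding indices for equality, and stop at the first failed test.

Call a test *fresh* if equality does not follow by transitivity from earlier successful tests. Every fresh success merges two classes of the $P$ unknown indices, so there are at most $P$ fresh successes in a run. Given the preceding history, the number of fresh successes in a query determines where its tests stop, and hence its answer.

A deterministic algorithm with at most $Q$ queries thus has at most $\binom{Q+P}{P}$ possible runs. If $Q\le xP$, this is at most $\phi(x)^P$, where $\phi(x)=(1+x)(1+1/x)^x$. We have $\phi(x)\le\mathrm e(1+x)$, and $\phi(x)\to1$ as $x\to0$. So some absolute constant $\kappa>0$ satisfies $\phi(\kappa b)\le0.9\gamma$ for all $b\ge2$. With at most $\kappa bP$ queries, the success probability is at most $2^{o(n)}\,0.9^P=o(1)$. By averaging, the same holds for randomized algorithms.

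Suppose that an algorithm as in the theorem makes at most $\kappa bP/3$ expected queries on every labeling. By Markov's inequality, it succeeds within $\kappa bP$ queries with probability at least $1/3$, a contradiction. It therefore needs $\Omega(bJn)$ expected queries, and (3) gives the stated bound. ◀

## 6 Comparison of Upper/Lower Bounds and Future Work

Taking $b=2$ and $b=\lfloor d/34\rfloor$ in Theorem 10, and using Theorem 8, gives our main result.

▶ **Corollary 11.** *For every fixed $d\ge68$, the randomized query complexity of learning the graphs in $\mathcal G_d$ with at most $n$ vertices is $\Theta(n\log\log n)$. The lower bound holds for trees of maximum degree 4. For fixed $\alpha>0$ and $68\le d\le(\log n)^{1-\alpha}$, the complexity for $\mathcal G_d$ is $\Omega(d^2n\log\log n)$.*

Thus any upper bound of the form $F(d)\,n\log\log n$ must have $F(d)=\Omega(d^2)$. We have not optimized the exponent of $d$ in Theorem 8, and we do not know whether $d^2$ is attainable. For $d=\Theta(\log n)$, Theorem 10 gives $\Omega(n\log^2n/\log\log n)$, using trees of logarithmic maximum degree. In this range our algorithm does not improve on the $O(n\log^3n)$ bound of [1].

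### 6.1 Delaunay Degrees and Diameter

The diameter of a network that spreads over a two-dimensional area is typically polynomially smaller than its number of vertices. Our results limit how small the cluster degree of such a network can be.

▶ **Theorem 12.** *For every $\alpha\in(0,1)$ there is a constant $c>0$ such that, for large $n$, every connected $n$-vertex graph of diameter at most $n^{1-\alpha}$ satisfies*
$$\Pr\left[D>c\sqrt{\log n/\log\log n}\,\right]>1/2.$$
*For bounded-degree graphs and fixed $g$, the same holds for $d_{\max}$. Conversely, for some $\alpha>0$, there are arbitrarily large $n$-vertex trees of maximum degree 4 and diameter at most $n^{1-\alpha}$ with $\mathbb E[D]=O(\sqrt{\log n})$.*

**Proof.** Suppose that the graph belongs to $\mathcal G_d$, where $2\le d\le\sqrt{\log n}$. For large $n$, Theorem 6 applies with $k=n^{\alpha/2}$. Here $J(k)=O_\alpha(d)$, so $W(k)=n^{\alpha/2}\exp(O_\alpha(d^2\log d))$. There are at least $n/(2W(k))$ nonempty layers, and at most $n^{1-\alpha}+1$. Hence $d^2\log d=\Omega_\alpha(\log n)$, which proves the first claim. The second follows from (1).

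For the converse, take the tree of Section 5 with $b=2$ and $d=\lceil\sqrt{\log n}\,\rceil$. By (3), $J=\Omega(\log n)$. Since $K_j\ge2m_jK_{j-1}$, its diameter is at most $2\ell_0\le2n'/2^J$. ◀

Theorem 12 is consistent with the logarithmic growth observed in [1]. It leaves open the order of $d_{\max}$ on actual road networks.

## 7 Conclusions

For every fixed bound $d\ge68$ on the median cluster degree, exact learning takes $\Theta(n\log\log n)$ distance queries. Two gaps remain: the exponent of $d$ between Theorems 8 and 10, and the factor $\sqrt{\log\log n}$ in Theorem 12.
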